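# The Capacity of Noisy Permutation Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy permutation channels whose encoder causally observes a feedback signal, generated together with each output before the permutation. For all finite alphabets and every memoryless feedback link, we give the capacity as an explicit formula in the ranks of two matrices. At every fixed error probability, the formula gives the logarithm of the maximal code size to within $O(\log\log n)$. Perfect feedback yields capacity $\ell=\mathsf{rank}(W)-1$. For a strictly positive matrix $W$, this doubles the capacity, and any positive erasure probability on the feedback link removes the whole gain. With perfect feedback and fixed error probability, we find the code size up to a constant factor for every $W$, and up to a factor $1+o(1)$ for the binary symmetric and erasure channels. For strictly positive $W$, a fixed number $k$ of batches and $b$ noiseless feedback bits, the code size has order $\min\{n^{\ell(1-2^{-k})},2^bn^{\ell/2}\}$.

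## I. Introduction

In the *noisy permutation channel* of Makur [1], a word of length $n$ passes through a discrete memoryless channel (DMC) $W$ and is then shuffled uniformly. Only the histogram of the output survives, so rates are normalized by $\log n$. Write $\ell=\mathsf{rank}(W)-1$. Makur showed that rate $\ell/2$ is achievable. Tang and Polyanskiy [2] proved that it is optimal for strictly positive $W$, and they solved several families with zero entries. Multiple-access versions have also been solved; see [5] and its references.

Feng, Li, Lv and Jin [3] took up the finite blocklength problem for strictly positive, square, full-rank matrices. They placed the messages on a uniform grid of output distributions and obtained an achievable code size of the form

$$\log M\approx \ell\log\frac{\sqrt n}{-\Phi^{-1}\big(\epsilon/(\ell(\ell+1))\big)}+\text{constant}.\tag{1}$$

They later obtained bounds that match up to an additive constant for all strictly positive matrices [4]. The spacing of the grid is dictated by the $\sqrt n$ fluctuations of the histogram.

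This paper asks how much of that fluctuation an encoder can remove by watching the channel. Feedback does not increase the capacity of an ordinary DMC [6]. Here, however, the receiver sees only a sum, so later symbols can cancel earlier errors. We show that for every finite DMC and every memoryless feedback link with a finite alphabet,

$$C=\max_{\emptyset\ne S\subseteq\mathcal X}\ \frac{\mathsf{rank}(W_S)+\mathsf{rank}(\overline W_S)}{2}-1 .\tag{2}$$

The matrix $W_S$ consists of the rows of $W$ indexed by $S$. The matrix $\overline W_S$ is obtained from it by merging the outputs that the *encoder* can confuse. No positivity or rank assumption is needed, and the strong converse holds. We then refine the result for noiseless feedback. In the setting of (1), perfect feedback makes the optimal $\log M$ equal to twice the right side, up to a constant that is uniform over $e^{-n}\le\epsilon\le1/2$.

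The main difficulty is the converse. The arguments of [2], [4] use the independence of the DMC outputs given the message, which feedback destroys. Nor can one simply assume Gaussian behavior: by controlling the variances of a martingale, one can make it hit a point with probability polynomially larger than $n^{-1/2}$ [10]. We prove that a Gaussian bound does hold once the accumulated mean of the outputs is localized. We also show that it suffices to localize this mean at the resolution of the noise that the encoder cannot see.

To our knowledge, this feedback problem has not been solved before. Sarkar and Dey [7] use block-wise feedback for identification over permutation channels. Chen and Sakai [8] study feedback for the grabbag channel, a different reordering model.

Section II describes the model, and Section III proves (2). Section IV gives the refinements for noiseless feedback, and Section V concludes. The lemmas are proved in the appendices.

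### A. Motivation

A writer who fills an unordered storage pool may inspect what has been written before adding more, as is done when programming flash memory [11]. The reader comes later and sees only the final pool. Likewise, an access node may echo packets to their sender before a multipath network reorders them. In both cases feedback is taken before the shuffle. It may also be imperfect, because inspection is noisy or because further errors occur afterwards. This is why we allow a general feedback signal.

### B. Notation

Logarithms are natural unless marked, and $\Phi$ is the standard normal distribution function. The row of $W$ for input $x$ is $W_x$, and $\mathbf e_y$ is a standard basis vector of $\mathbb R^{\mathcal Y}$. A histogram is a vector $h\in\mathbb Z_{\ge0}^{\mathcal Y}$, and its size is $|h|=\sum_yh_y$. We write $\mathrm{Mult}_q(h)$ for its probability under $|h|$ independent draws from $q$. We set $\mathrm{Poi}_\lambda(h)=\prod_ye^{-\lambda_y}\lambda_y^{h_y}/h_y!$. The positive semidefinite order is $\preceq$.

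Unless stated otherwise, constants depend only on the channel and the feedback link. The relation $a\asymp b$ means equality up to constant factors. The relation $a\lesssim b$ means $a\le b(\log n)^{O(1)}$ for large $n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in all choices other than the channel and the link.

## II. System Model

Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite. On input $x$, the channel produces an output $y$ and a feedback symbol $z$ with probability $Q(y,z|x)$, independently of the past. The DMC is $W(y|x)=\sum_zQ(y,z|x)$.

The message $M$ is uniform on $\mathcal M$. The encoder, which may be randomized, sends $X_t=f_t(M,Z^{t-1})$ for $t=1,\dots,n$. The decoder sees only a uniformly permuted copy of $Y^n$. Let $M^*(n,\epsilon)$ be the largest $|\mathcal M|$ that is possible with average error probability at most $\epsilon$. The capacity is
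$$\lim_{\epsilon\to0^+}\liminf_{n\to\infty}\frac{\log M^*(n,\epsilon)}{\log n}.$$
A constant $Z$ gives the model of [1]. The case $Z=Y$ is *perfect feedback*, for which we write $M^*_{\rm fb}$.

Let $N_t=\sum_{s\le t}\mathbf e_{Y_s}$ and $N=N_n$. The histogram $N$ is a sufficient statistic, and any randomization can be fixed without increasing the average error. In converse proofs we therefore use deterministic encoders and disjoint decoding sets $\mathcal D_i$ of histograms. We call the encoder of a single message a *strategy*. Summing the probabilities of correct decoding gives a simple form of the meta-converse [12]:

$$(1-\epsilon)|\mathcal M|\le\sum_{|h|=n}\ \sup_{\text{strategies}}\mathbb P[N=h].\tag{3}$$

## III. New Bounds on Rate

We first state the capacity theorem. We then prove its two halves and evaluate it for typical feedback links.

### A. Main Result

For $x\in\mathcal X$, define a graph $G_x$ on the vertex set $\mathcal Y$. Distinct $y,y'$ are adjacent if $Q(y,z|x)Q(y',z|x)>0$ for some $z$. For a nonempty $S\subseteq\mathcal X$, let $G_S=\bigcup_{x\in S}G_x$, and let $\beta(S)$ be its number of connected components, including isolated vertices.

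An encoder that uses only inputs from $S$ always learns which component contains the output. This component is the Gács–Körner common part [9] of $Y$ and $(X,Z)$. Let $\overline W_S$ be obtained from $W_S$ by adding the columns within each component, and put

$$C(S)=\frac{\mathsf{rank}(W_S)+\mathsf{rank}(\overline W_S)}2-1,\qquad C=\max_{S\neq\emptyset}C(S).$$

**Theorem 1.** *For every kernel $Q$ on finite alphabets, there is a constant $A$ such that, for all $n\ge3$ and $\epsilon\in(0,1)$,*

$$\left(\frac{n}{A\log(2/\epsilon)}\right)^{C}\le M^*(n,\epsilon)\le\frac{A\,n^{C}(\log n)^A}{1-\epsilon}.\tag{4}$$

*In particular, the capacity is $C$, and $\log M^*(n,\epsilon)=C\log n+O(\log\log n)$ for every fixed $\epsilon\in(0,1)$.*

### B. Message Set and Achievability Bound

As in [1], [3], the messages form a grid. Ours is much finer in the directions that the encoder can observe.

*Proof of the lower bound in (4).* Fix a maximizing $S$. Let $d=\mathsf{rank}(W_S)-1$ and $\bar d=\mathsf{rank}(\overline W_S)-1$. We may assume $d\ge1$.

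Choose functions $g_1,\dots,g_d$ on $\mathcal Y$ such that $\mathbf 1,W_Sg_1,\dots,W_Sg_d$ are linearly independent and $g_1,\dots,g_{\bar d}$ are constant on the components of $G_S$. This is possible by the definition of the two ranks. Write $g=(g_1,\dots,g_d)$. The points $\mathbb E[g(Y)|X=x]$, $x\in S$, affinely span $\mathbb R^d$. After translating and scaling $g$, we may assume

$$[-2,2]^d\subseteq\operatorname{conv}\{\mathbb E[g(Y)|X=x]:x\in S\}.\tag{5}$$

A message is a point $u\in[-1,1]^d$. Put $D_t=\sum_{s\le t}(g(Y_s)-u)$. The encoder uses only inputs from $S$, so it knows $D_{t,i}$ for $i\le\bar d$. By (5), it can draw $X_{t+1}$ so that, given the past, $D_{t+1,i}-D_{t,i}$ has mean $-\operatorname{sgn}D_{t,i}$ for $i\le\bar d$ and mean zero for $i>\bar d$. All these increments are bounded in absolute value by a constant $a$.

For $i\le\bar d$ we use the standard exponential drift argument [13], with $\theta=a^{-2}$. If $|D_{t,i}|>a$, the increment of $|D_{t,i}|$ has mean $-1$. Hoeffding's lemma then shows that $e^{\theta|D_{t,i}|}$ contracts in conditional mean by the factor $e^{-\theta/2}$. If $|D_{t,i}|\le a$, then $|D_{t+1,i}|\le2a$. Hence
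$$\mathbb E\,e^{\theta|D_{t+1,i}|}\le e^{-\theta/2}\,\mathbb E\,e^{\theta|D_{t,i}|}+e^{2\theta a},$$
and so $\mathbb E\,e^{\theta|D_{n,i}|}=O(1)$. For $i>\bar d$, the process $D_{t,i}$ is a martingale and Azuma's inequality applies.

Let $\omega=A\log(2/\epsilon)$ with $A$ large. With probability at least $1-\epsilon$,
$$|D_{n,i}|<\omega\quad(i\le\bar d),\qquad |D_{n,i}|<\sqrt{n\omega}\quad(i>\bar d).$$
Take a grid in $[-1,1]^d$ with spacing $2\omega/n$ in the first $\bar d$ coordinates and $2\sqrt{\omega/n}$ in the others. On the event above, the decoder recovers $u$ by rounding $\frac1n\sum_tg(Y_t)=u+D_n/n$. The grid has at least $(n/\omega)^{\bar d+(d-\bar d)/2}=(n/\omega)^{C}$ points. $\square$

### C. Converse Bound

Throughout this subsection $n$ is large. A strategy may use different inputs at very different frequencies, so we first separate these scales.

Let $n_x$, $n_{x,y}$ and $n_{x,z}$ be the random counts of the indicated symbols. The *profile* of a transmission is $m=(m_x)$, where $m_x$ is the power of two with $m_x\le n_x+1<2m_x$. There are $O((\log n)^{|\mathcal X|})$ possible profiles. Fix one of them.

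For an edge $e=\{y,y'\}$, let $b_e=\mathbf e_y-\mathbf e_{y'}$, with either orientation. Define

$$L_x=\sum_{e\in G_x}b_eb_e^\top,\qquad\Sigma=I+\sum_xm_xL_x,\qquad\|v\|=\sqrt{v^\top\Sigma^{-1}v},\qquad \alpha_y=1+\sum_xm_xW(y|x).$$

The matrix $\Sigma$ describes the noise hidden from the encoder, and $\alpha_y$ is the scale of the count of $y$.

Give each edge of $G_{\mathcal X}$ the weight $m_e=\max\{m_x:e\in G_x\}$. Build a forest $\mathcal F$ by scanning the edges in order of decreasing weight and keeping those that close no cycle. Put $\Pi=\prod_{e\in\mathcal F}m_e$.

Next, let $\tau_1,\dots,\tau_n$ be independent exponential variables of mean one, independent of the transmission. Set

$$T_x=\sum_{t:X_t=x}\tau_t,\qquad\Lambda=\sum_xT_xW_x,\qquad\mathcal V=\sigma(X^n,Z^n,\tau^n),\qquad\mu=\mathbb E[N|\mathcal V].$$

Consider the inequalities

$$|T_x-n_x|\le\sqrt{1+n_x}\,\log^2n,\qquad|n_{x,z}-n_xQ(z|x)|\le\sqrt{1+n_x}\,\log^2n,\tag{6}$$

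$$|n_{x,y}-n_xW(y|x)|\le\sqrt{1+n_x}\,\log^2n,\tag{7}$$

where $Q(z|x)=\sum_yQ(y,z|x)$. They hold for all $x,y,z$ except with negligible probability. To see this, let the $j$-th use of input $x$ read the $j$-th entry of an i.i.d. list of triples $(Y,Z,\tau)$ reserved for $x$. Then apply Bernstein's inequality to each initial segment of each list and take a union bound.

Let $\mathcal G\in\mathcal V$ be the event that the profile is $m$ and (6) holds. We need three lemmas, proved in Appendices A–C. The first concerns the hidden noise.

**Lemma 1.**

*(a) Every $v\in\mathbb R^{\mathcal Y}$ satisfies $-2\|v\|\Sigma\preceq\operatorname{diag}(v)\preceq2\|v\|\Sigma$ and $|v_y|=O(\|v\|\sqrt{\alpha_y})$.*

*(b) On $\mathcal G$, the probability $\mathbb P[\|N-\mu\|>\log n\mid\mathcal V]$ is negligible.*

*(c) On $\mathcal G$, we have $\max_h\mathbb P[N=h\mid\mathcal V]\lesssim\Pi^{-1/2}$.*

The second lemma limits what adaptivity can achieve.

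**Lemma 2.** *Let $(\log n)^{10}I\preceq\Gamma\preceq n^2I$, $\lambda\in[0,n^2]^{\mathcal Y}$ and $u_0\in\mathbb R^{\mathcal Y}$. Under every strategy, the event*

$$(N-\Lambda-u_0)^\top\Gamma^{-1}(N-\Lambda-u_0)\le1,\qquad-\Gamma\preceq\operatorname{diag}(\Lambda-\lambda)\preceq\Gamma\tag{8}$$

*has probability $O\big(\sqrt{\det\Gamma}\,\prod_y(1+\lambda_y)^{-1/2}\big)$.*

The third shows that mixing scales cannot beat the best single set $S$. Let $x_0$ maximize $m_x$, and put
$$v_x=W_x-W_{x_0},\qquad B=\sum_xm_x^2v_xv_x^\top.$$

**Lemma 3.** *We have $\det(\Sigma+B)=O(n^{2C}\,\Pi)$.*

*Proof of the upper bound in (4).*

*Step 1: a net for $\Lambda$.* Let $\mathcal T$ be the set of vectors $\sum_xt_xW_x$ such that $t_x\ge0$ and $|t_x-n_x|\le\sqrt{1+n_x}\log^2n$ for some counts $(n_x)$ with sum $n$ and profile $m$. This set does not depend on the strategy, and $\Lambda\in\mathcal T$ on $\mathcal G$. Such coefficients satisfy
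$$t_x\lesssim m_x\lesssim1+t_x,\qquad \Big|\sum_xt_x-n\Big|\lesssim\sqrt n.$$
In particular, $\alpha_y\lesssim1+\lambda_y$ for every $\lambda\in\mathcal T$.

Let $\mathcal N$ be a maximal $1$-separated subset of $\mathcal T$ in the norm $\|\cdot\|$. For $\lambda\in\mathcal T$,
$$\lambda-nW_{x_0}=\Big(\sum_xt_x-n\Big)W_{x_0}+\sum_xt_xv_x .$$
Put $E=\Sigma+B+nW_{x_0}W_{x_0}^\top$. The ellipsoid $\{v:v^\top E^{-1}v\le1\}$ contains the unit ball of $\|\cdot\|$, the vector $\sqrt nW_{x_0}$, and each $m_xv_x$. Thus the disjoint open balls of radius $1/2$ around the points of $\mathcal N$ lie in a translate of an $O(\log^2n)$ multiple of this ellipsoid.

Since $\Sigma+B\succeq I$, we have $\det E\le(1+n)\det(\Sigma+B)$. Comparing volumes and using Lemma 3 gives

$$|\mathcal N|\lesssim n^{C+1/2}\sqrt{\Pi/\det\Sigma}.\tag{9}$$

*Step 2: the histograms near a net point.* For $\lambda\in\mathcal N$, define
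$$\mathcal G_\lambda=\mathcal G\cap\{\|\Lambda-\lambda\|\le1\},\qquad\mathcal H_\lambda=\{h:|h|=n,\ |h_y-\lambda_y|\le\sqrt{\alpha_y}\log^3n\ \text{ for all }y\}.$$
The events $\mathcal G_\lambda$ belong to $\mathcal V$ and cover $\mathcal G$.

If $\mathcal G$ and (7) hold, the $y$-th coordinate of $N-\Lambda$ is $O(\sqrt{\alpha_y}\log^2n)$, because only inputs with $W(y|x)>0$ contribute to it. By Lemma 1(a), $\mathcal G_\lambda$ and (7) therefore imply $N\in\mathcal H_\lambda$.

Some $\alpha_y$ is at least $n/(2|\mathcal Y|)$, and the corresponding coordinate of $h$ is determined by the others. Hence

$$|\mathcal H_\lambda|\lesssim n^{-1/2}\prod_y\sqrt{\alpha_y}.\tag{10}$$

*Step 3: the probability of one histogram.* Condition on $\mathcal V$ and suppose that $\mathcal G$ holds. If $\|\mu-h\|>\log n$, then $\mathbb P[N=h|\mathcal V]$ is negligible by Lemma 1(b). Otherwise, Lemma 1(b) gives $\mathbb P[\|N-h\|\le2\log n\mid\mathcal V]\ge1/2$, while Lemma 1(c) bounds $\mathbb P[N=h|\mathcal V]$. Taking expectations,
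$$\mathbb P[N=h,\ \mathcal G_\lambda]\lesssim\Pi^{-1/2}\,\mathbb P\big[\|N-h\|\le2\log n,\ \|\Lambda-\lambda\|\le1\big]+\text{negligible}.$$
By Lemma 1(a), the event on the right implies (8) with $\Gamma=(\log n)^{10}\Sigma$ and $u_0=h-\lambda$. Lemma 2 now gives, for every strategy,

$$\mathbb P[N=h,\ \mathcal G_\lambda]\lesssim\sqrt{\det\Sigma/\Pi}\ \prod_y\alpha_y^{-1/2}.\tag{11}$$

The negligible term has been absorbed, since the right side is at least a fixed power of $1/n$.

*Step 4: summation.* Up to a negligible term, $\mathbb P[N=h,\text{ profile }m]$ is at most the sum of $\mathbb P[N=h,\mathcal G_\lambda]$ over those $\lambda\in\mathcal N$ with $h\in\mathcal H_\lambda$. There are only polynomially many histograms. Multiplying (9), (10) and (11), we obtain
$$\sum_{|h|=n}\ \sup_{\text{strategies}}\mathbb P[N=h,\text{ profile }m]\lesssim n^{C}.$$
Sum over the profiles and apply (3). Enlarging $A$ covers the finitely many remaining values of $n$. $\square$

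### D. Typical Feedback Links

**Corollary 1.** *Let $\ell=\mathsf{rank}(W)-1$.*

1. *With perfect feedback, $C=\ell$ for every $W$.*
2. *Let $W$ be strictly positive. Suppose that $Z$ is obtained from $Y$ through a channel with at least one strictly positive column. Then $C=\ell/2$.*
3. *Let $W$ be strictly positive and let $Z$ be a function of $Y$. Then $C=\frac12\big(\mathsf{rank}(W)+\mathsf{rank}(P_{Z|X})\big)-1$.*

*Proof.* In each case $G_S$ does not depend on $S$, so $S=\mathcal X$ is optimal. In the first case the graph has no edges, and in the second it is complete. In the third its components are the level sets of the function. $\square$

Item 2 covers the absence of feedback, and also a link that erases with any positive probability. An encoder that misses a fixed fraction of the outputs at random gains nothing in capacity.

The maximum over $S$ is needed even for strictly positive $W$. Take an invertible $4\times4$ matrix, with perfect feedback for three inputs and none for the fourth. Then $C(\mathcal X)=3/2$, while the first three inputs achieve $C=2$.

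For constant $Z$ and arbitrary $W$, the rank of $\overline W_S$ is the number of components of $G_S$ that inputs from $S$ can reach. Formula (2) then gives the capacity without feedback. For a block diagonal matrix with strictly positive blocks, it recovers [2, Theorem 3].

## IV. Refined Asymptotics for Noiseless Feedback

We now remove the logarithmic factor in (4) when the feedback is noiseless. Throughout this section, $\ell\ge1$ and $w=\min_{x,y}W(y|x)$.

### A. Perfect Feedback

**Theorem 2.** *For every $W$, $n\geq1$ and $\epsilon\in(0,1)$,*
$$M^*_{\rm fb}(n,\epsilon)\le\frac1{1-\epsilon}\binom{n+\ell}{\ell}.$$
*Hence $\log M^*_{\rm fb}(n,\epsilon)=\ell\log n+O(1)$ for fixed $\epsilon$. If $W$ is strictly positive, then, uniformly over $n\ge3$ and $e^{-n}\le\epsilon\le1/2$,*

$$M^*_{\rm fb}(n,\epsilon)\asymp\left(\frac n{\log(1/\epsilon)}\right)^{\ell}.\tag{12}$$

Since $\Phi^{-1}(\epsilon/(\ell(\ell+1)))^2\asymp\log(1/\epsilon)$, the size in (12) is the square of the size in (1), up to a constant factor.

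For the proof, let $\Delta^+$ be the set of probability vectors in the row space of $W$. It is a polytope of dimension $\ell$. Let $\nu$ be the uniform distribution on it, and define
$$F(h)=\binom{|h|+\ell}{\ell}\int\mathrm{Mult}_q(h)\,d\nu(q).$$
Set $F(h)=0$ if $h$ has a negative entry. Then $\sum_{|h|=s}F(h)=\binom{s+\ell}{\ell}$. Mixtures weighted by such a binomial factor are familiar from de Finetti reductions [14]. We need the following property, proved in Appendix D.

**Lemma 4.** *Suppose that the conditional law of each output given the past lies in $\Delta^+$. Then $\mathbb E\,F(h-N_t)\le F(h)$ for all $h$ and $t$. In particular, this holds under every strategy.*

*Proof of Theorem 2.* Take $s=0$, or any integer $0\le s\le n$ if $w>0$. We read $w^0$ as $1$. Let message $i$ have error probability $\epsilon_i$.

Call the history at time $n-s$ *safe* if $N_{n-s}+h'\in\mathcal D_i$ for every histogram $h'$ of size $s$. After an unsafe history, some continuation causes an error, and it has conditional probability at least $w^s$. Thus the history is safe with probability at least $1-\epsilon_iw^{-s}$. By Lemma 4,
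$$\sum_{h\in\mathcal D_i}F(h)\ge\mathbb E\sum_{h\in\mathcal D_i}F(h-N_{n-s})\ge(1-\epsilon_iw^{-s})\binom{s+\ell}{\ell}.$$
Summing over the messages gives

$$|\mathcal M|\,(1-\epsilon w^{-s})\binom{s+\ell}{\ell}\le\binom{n+\ell}{\ell}.\tag{13}$$

The case $s=0$ is the first claim. For (12), take the largest $s\le n$ with $\epsilon w^{-s}\le1/2$. Then $s+1$ is at least a constant multiple of $\log(1/\epsilon)$, and (13) gives the upper bound. The lower bounds follow from Theorem 1 and Corollary 1. $\square$

### B. Limited Feedback

Suppose now that transmission takes place in $k$ batches. After each of the first $k-1$ batches, a monitor sends the encoder a noiseless report. The monitor has seen the DMC outputs so far, but it does not know the message. The reports have prescribed lengths, totalling at most $b\in[0,\infty]$ bits.

The encoder chooses the length and content of each batch from the message and the earlier reports. The lengths may be zero and must sum to $n$. The decoder still sees only the final histogram. Let $M^*_{k,b}(n,\epsilon)$ be the maximal code size.

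**Theorem 3.** *Let $W$ be strictly positive, and fix $k\ge1$ and $\epsilon\in(0,1)$. Then*
$$M^*_{k,b}(n,\epsilon)\asymp\min\big\{n^{\ell(1-2^{-k})},\ 2^bn^{\ell/2}\big\},$$
*with constants that depend on $W,k,\epsilon$ but not on $n$ or $b$.*

Thus each further batch halves the remaining gap to the capacity $\ell$. Below that limit, each feedback bit adds one message bit, up to a bounded total loss. The converse starts from a pointwise relative of [2, Theorem 2], proved in Appendix D.

**Lemma 5.** *If $W$ is strictly positive and the input word is fixed in advance, then $\mathbb P[N=h]=O\big((n+1)^{-\ell/2}F(h)\big)$, uniformly in $n\ge0$, the word and $h$.*

*Proof of Theorem 3.*

*Converse for the bits.* A message and a string of reports determine an input word. Splitting according to the reports and applying Lemma 5 gives $\mathbb P[N=h]=O(2^bn^{-\ell/2}F(h))$. Now use (3).

*Converse for the batches.* We show by induction on $k$ that, even with unlimited reports,

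$$\mathbb P[N=h]\le A_k(n+1)^{-\ell2^{-k}}F(h).\tag{14}$$

The case $k=1$ is Lemma 5. For $k\ge2$, let the first batch have length $n-R$. Conditioning on its outputs and using the induction hypothesis,
$$\mathbb P[N=h]\le A_{k-1}(R+1)^{-\ell2^{1-k}}\,\mathbb E\,F(h-N_{n-R}).$$
If $R+1\ge\sqrt{n+1}$, then (14) follows from Lemma 4. Otherwise $n-R+1\ge(n+1)/2$, and Lemma 5 gives
$$\mathbb E\,F(h-N_{n-R})=O\big((n+1)^{-\ell/2}\big)\sum_{|h'|=R}F(h')F(h-h').$$
Apply Lemma 4 to $R$ independent draws from $q$, and average over $q\sim\nu$. This bounds the last sum by $\binom{R+\ell}{\ell}F(h)\le(R+1)^\ell F(h)$. Since
$$(R+1)^{\ell(1-2^{1-k})}(n+1)^{-\ell/2}\le(n+1)^{-\ell2^{-k}},$$
we again obtain (14). The converse follows from (3).

*Achievability.* We may assume that $n$ is large. Take $g:\mathcal Y\to\mathbb R^\ell$ satisfying (5) with $S=\mathcal X$. Choose a resolution $\sigma\in[n^{2^{-k}},\sqrt n]$ and put $\sigma_j=\max\{n^{2^{-j}},\sigma\}$. Then $\sigma_1=\sqrt n$, $\sigma_k=\sigma$, and $\sigma_{j+1}\le\sigma_j\le\sigma_{j+1}^2$.

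Let $A\ge2$ be a large constant. For $1\le j<k$, batch $j+1$ has length $l_{j+1}=\lceil2A\sigma_j\rceil$. The first batch takes the remaining $l_1\ge n/2$ symbols. The messages are the points $u$ of a grid of spacing $3A\sigma$ in $[-n/2,n/2]^\ell$.

Let $H_j$ be the sum of $g(Y_t)$ over the first $j$ batches. We maintain

$$\|H_j-u\|_\infty\le A\sigma_j.\tag{15}$$

The first batch uses i.i.d. inputs with $\mathbb E\,g(Y)=u/l_1$. By Chebyshev's inequality, (15) fails for $j=1$ with probability $O(A^{-2})$.

After batch $j<k$, the monitor computes the integer vector $\lfloor H_j/\sigma_{j+1}\rfloor$. As in coding with side information [15], it sends only residues. The modulus is the least power of two exceeding $2(A+1)\sigma_j/\sigma_{j+1}$. Under (15), the vector $\hat H_j=\sigma_{j+1}\lfloor H_j/\sigma_{j+1}\rfloor$ is within $(A+1)\sigma_j$ of $u$ in each coordinate, so the encoder recovers it.

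The next batch uses i.i.d. inputs with $\mathbb E\,g(Y)=(u-\hat H_j)/l_{j+1}\in[-1,1]^\ell$. Each coordinate of $H_{j+1}-u$ is then a rounding error of size at most $\sigma_{j+1}$, plus centered noise of variance $O(A\sigma_{j+1}^2)$. Thus (15) fails for $j+1$ with conditional probability $O(1/A)$.

For large $A$, the total failure probability is at most $\epsilon$. When (15) holds for $j=k$, rounding $H_k$ recovers $u$. There are at least $(n/(3A\sigma))^\ell$ messages.

The report lengths telescope to at most $\ell\log_2(\sqrt n/\sigma)+b_0$ bits, where $b_0$ is a constant. If $b\ge b_0$, choose
$$\sigma=\max\{n^{2^{-k}},\sqrt n\,2^{-(b-b_0)/\ell}\}.$$
If $b<b_0$, use the scheme with one batch, which needs no report. $\square$

### C. BSC and BEC Permutation Channels

For the binary symmetric channel (BSC) and the binary erasure channel (BEC), the leading constant can be found exactly.

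For $0<\delta<1/2$, put $\rho=\delta/(1-\delta)$. Let $\psi:[0,\infty)\to(0,1]$ be the piecewise linear function with $\psi(a)=\rho^a$ at the integers. It is convex and strictly decreasing.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. For the BSC with crossover probability $\delta\in(0,1/2)$,*

$$\log M^*_{\rm fb}(n,\epsilon)=\log\frac{(1-2\delta)\,n}{\psi^{-1}(\epsilon)}+o(1).\tag{16}$$

*For the BEC with erasure probability $\eta\in(0,1)$,*
$$M^*_{\rm fb}(n,\epsilon)=\frac{(1-\eta)n}{1-\epsilon}+O(1),$$
*where the remainder may depend on $\epsilon$.*

The factor $1-2\delta$ is the volume ratio of [3]. For $\delta=0.11$ and $\epsilon=10^{-3}$, the approximation in [3] gives about $0.24\sqrt n$ messages without feedback. With feedback, (16) gives about $0.22n$. The proof uses the following lemma, established in Appendix E.

**Lemma 6.** *For the BSC with perfect feedback, let $K$ be the number of ones received.*

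*(a) Uniformly over strategies and finite sets $\mathcal D\subset\mathbb Z$, we have $\mathbb P[K\notin\mathcal D]\ge\rho^{|\mathcal D|}-o(1)$.*

*(b) Fix $a\ge1$. For every set $\mathcal D$ of $a$ consecutive integers in $[\delta n+n^{2/3},(1-\delta)n-n^{2/3}]$, some strategy has $\mathbb P[K\notin\mathcal D]=\rho^a+o(1)$, uniformly in $\mathcal D$.*

*Proof of Theorem 4.* Let $\mathcal I$ be the set of integers in $[\delta n-n^{2/3},(1-\delta)n+n^{2/3}]$. By Azuma's inequality, $K\in\mathcal I$ with probability $1-o(1)$, uniformly over strategies. Apply Lemma 6(a) to the disjoint sets $\mathcal D_i\cap\mathcal I$ and use Jensen's inequality. This gives
$$\epsilon\ge\psi(|\mathcal I|/|\mathcal M|)-o(1),$$
which is the converse in (16).

For achievability, fix $\kappa>\psi^{-1}(\epsilon)$. Cut the range in Lemma 6(b) into $(1-o(1))(1-2\delta)n/\kappa$ intervals of sizes $\lfloor\kappa\rfloor$ and $\lceil\kappa\rceil$, with average size tending to $\kappa$. Assign one message to each interval. A message with an empty interval is never decoded. The average error tends to $\psi(\kappa)<\epsilon$. Now let $\kappa$ decrease to $\psi^{-1}(\epsilon)$.

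For the BEC, the number $J\sim\mathrm{Bin}(n,1-\eta)$ of unerased symbols is independent of the message. Given $J$, there are $J+1$ histograms. The probability of correct decoding is therefore at most $\mathbb E\min\{1,(J+1)/|\mathcal M|\}$.

This bound is attained. For message $i\in\{0,\dots,|\mathcal M|-1\}$, send ones until $i$ have arrived, and then send zeros. The decoder counts the ones. When $|\mathcal M|=(1-\eta)n/(1-\epsilon)+O(1)$, the expectation differs from $((1-\eta)n+1)/|\mathcal M|$ by an exponentially small amount. The claim follows. $\square$

## V. Conclusion and Discussion

We determined the capacity of every finite noisy permutation channel with a memoryless feedback link, together with a strong converse. For the best input set, each direction in which the encoder can move the mean histogram contributes $1/2$. It contributes a further $1/2$ if the encoder can also observe that direction exactly. For noiseless feedback we obtained finer estimates, including exact leading constants for the BSC and BEC.

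Two questions remain. For a general link, we have not found the best power of $\log n$ in (4). For perfect feedback, we have found the leading constant only for the two channels of Theorem 4.

## Appendix A: Proof of Lemma 1

(a) The dual norm is $\|f\|_*=\sqrt{f^\top\Sigma f}$, and $\|f\|_\infty\le\|f\|_*$. Let $f^2$ denote the coordinatewise square. Since $|f_y^2-f_{y'}^2|\le2\|f\|_\infty|f_y-f_{y'}|$ and $f_y^2\le\|f\|_\infty|f_y|$, we have $\|f^2\|_*\le2\|f\|_*^2$. Therefore
$$|f^\top\operatorname{diag}(v)f|=|v^\top f^2|\le2\|v\|\,f^\top\Sigma f.$$
Also, $|v_y|\le\|v\|\sqrt{\Sigma_{yy}}$. Finally, $\Sigma_{yy}=O(\alpha_y)$, because $y$ is isolated in $G_x$ whenever $W(y|x)=0$.

(b) The inputs depend on the past only through the feedback symbols. Given $\mathcal V$, the outputs are therefore independent, with laws $p_t=Q(\cdot,Z_t|X_t)/Q(Z_t|X_t)$.

The support of $p_t$ is a clique of $G_{X_t}$. Hence the squared length of the range of $f_{Y_t}$ is at most $f^\top L_{X_t}f$. On $\mathcal G$, these squared lengths sum to at most $2\|f\|_*^2$. Hoeffding's inequality gives
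$$\mathbb P\big[|f^\top(N-\mu)|>s\|f\|_*\ \big|\ \mathcal V\big]\le2e^{-s^2}.$$
Apply this to each column of $\Sigma^{-1/2}$, with $s=|\mathcal Y|^{-1/2}\log n$.

(c) Let $j_e$ count the times $t$ at which both ends of the edge $e$ lie in the support of $p_t$. Choose $x$ with $e\in G_x$ and $m_x=m_e$, and choose a symbol $z$ that witnesses this edge. Then $j_e\ge n_{x,z}$, so (6) gives $m_e\lesssim1+j_e$.

The positive values of $p_t$ are bounded below by a constant, and
$$\Big|\sum_yp_t(y)e^{\mathrm i\theta_y}\Big|^2=1-\sum_{y,y'}p_t(y)p_t(y')\big(1-\cos(\theta_y-\theta_{y'})\big).$$
Fourier inversion therefore gives, for some constant $c>0$,
$$\mathbb P[N=h|\mathcal V]\le\mathbb E_\theta\exp\Big(-c\sum_{e\in\mathcal F}j_e\big(1-\cos b_e^\top\theta\big)\Big),$$
where $\theta$ is uniform on $[0,2\pi)^{\mathcal Y}$. Since $\mathcal F$ is a forest, the angles $b_e^\top\theta$ are independent and uniform modulo $2\pi$. The expectation is thus $O(\prod_{e\in\mathcal F}(1+j_e)^{-1/2})\lesssim\Pi^{-1/2}$. $\square$

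## Appendix B: Proof of Lemma 2

Run the transmission in continuous time. The $t$-th channel use lasts $\tau_t$ time units, and its output and feedback symbol appear at its end. At time $s$, let $N(s)$ be the histogram so far, let $p(s)$ be the row of $W$ for the input in use, and put $\Lambda(s)=\int_0^sp$.

The durations are exponential, so output $y$ occurs with intensity $p_y(s)$. At the terminal time, whose mean is $n$, the pair $(N(s),\Lambda(s))$ equals $(N,\Lambda)$.

With $\xi=1/\log n$, define
$$u(s)=u_0-N(s)+\Lambda(s),\qquad R(s)=3\Gamma+\operatorname{diag}(\lambda-\Lambda(s)),$$
$$\Psi(s)=(\det R(s))^{\xi-1/2}\exp\big(-\tfrac12u(s)^\top R(s)^{-1}u(s)\big).$$
The matrix $R(s)$ is continuous and decreasing. Stop the process at the terminal time, or earlier if $R(s)-\Gamma$ becomes singular. Up to this stopping time, $R\succeq\Gamma$.

Fix $y$ and put
$$a^2=u^\top R^{-1}u,\qquad\gamma^2=\mathbf e_y^\top R^{-1}\mathbf e_y,\qquad\zeta=\mathbf e_y^\top R^{-1}u,$$
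with $a,\gamma\ge0$. Then $\gamma\le(\log n)^{-5}$ and $|\zeta|\le a\gamma$.

An occurrence of $y$ multiplies $\Psi$ by $e^{\zeta-\gamma^2/2}$. Increasing $\Lambda_y$ moves $u$ in direction $\mathbf e_y$ and $R$ in direction $-\mathbf e_y\mathbf e_y^\top$, so
$$\frac{\partial\log\Psi}{\partial\Lambda_y}=\Big(\frac12-\xi\Big)\gamma^2-\zeta-\frac{\zeta^2}2 .$$
By the compensation formula for counting processes [16], the stopped process $\Psi(s)-\int_0^s\sum_yp_y\,\Psi\,d_y$ is a martingale, where

$$d_y=\Big(e^{\zeta-\gamma^2/2}-1-\zeta-\frac{\zeta^2}2+\frac{\gamma^2}2\Big)-\xi\gamma^2 .\tag{17}$$

It is uniformly integrable, because $\Psi$ and $\Psi d_y$ are bounded and the terminal time has finite mean.

Suppose first that $a\le\log n$. The first- and second-order terms in the bracket of (17) cancel, so the bracket is
$$O(\gamma^3\log^3n)=O(\gamma^2/\log^2n).$$
Hence $d_y\le0$ for large $n$.

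Suppose instead that $a>\log n$. We have $1+\zeta+\zeta^2/2\ge1/2\ge\gamma^2/2$ and $\det R\ge1$. Thus
$$\Psi d_y\le e^{-a^2/2+\zeta-\gamma^2/2}\le e^{-(a-\gamma)^2/2}\le e^{-(\log n-1)^2/2}.$$

Finally, $I+\operatorname{diag}(\lambda)\preceq R(0)\preceq4n^2I$, so $(\det R(0))^\xi=O(1)$. Combining these facts,
$$\mathbb E\,\Psi(\text{stop})\le\Psi(0)+ne^{-(\log n-1)^2/2}=O\Big(\prod_y(1+\lambda_y)^{-1/2}\Big).$$

On the event (8), the terminal value of $R$ lies between $2\Gamma$ and $4\Gamma$. By monotonicity, the process has then not been stopped early, and $\Psi(\text{stop})\ge e^{-1/4}\det(4\Gamma)^{-1/2}$. Markov's inequality completes the proof. $\square$

## Appendix C: Proof of Lemma 3

For $1\le t\le m_{x_0}$, define
$$J(t)=I+\sum_x\Big(\min\{m_x,t\}\,L_x+\min\{m_x,t\}^2\,v_xv_x^\top\Big).$$
Then $\det J(1)=O(1)$ and $J(m_{x_0})=\Sigma+B$.

Fix $t<m_{x_0}$ different from every $m_x$. The set $S=S(t)=\{x:m_x>t\}$ contains $x_0$. Put
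$$P_1=t\sum_{x\in S}L_x,\qquad P_2=t^2\sum_{x\in S}v_xv_x^\top.$$
If $0\preceq P\preceq J$, then $\operatorname{tr}(J^{-1}P)\le\mathsf{rank}(P)$. Hence
$$t\frac d{dt}\log\det J=\operatorname{tr}\big(J^{-1}(P_1+P_2)\big)+\operatorname{tr}(J^{-1}P_2)\le\mathsf{rank}(P_1+P_2)+\mathsf{rank}(P_2).$$

The differences of the rows of a stochastic matrix span a space of dimension one less than its rank. Thus $\mathsf{rank}(P_2)=\mathsf{rank}(W_S)-1$.

The range of $P_1$ consists of the vectors that sum to zero on every component of $G_S$. It has dimension $|\mathcal Y|-\beta(S)$. Modulo this range, the vectors $v_x$, $x\in S$, span a space of dimension $\mathsf{rank}(\overline W_S)-1$. Therefore

$$t\frac d{dt}\log\det J(t)\le|\mathcal Y|-\beta(S(t))+2C(S(t)).\tag{18}$$

By construction, the edges of $\mathcal F$ with $m_e>t$ form a spanning forest of $G_{S(t)}$. There are exactly $|\mathcal Y|-\beta(S(t))$ of them, so
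$$\int_1^{m_{x_0}}\big(|\mathcal Y|-\beta(S(t))\big)\frac{dt}t=\sum_{e\in\mathcal F}\log m_e=\log\Pi .$$
Integrate (18) against $dt/t$, and use $C(S(t))\le C$ and $m_{x_0}\le n+1$. $\square$

## Appendix D: Properties of $F$

*Proof of Lemma 4.* Let $\mathcal K=\{tq:t\ge0,\ q\in\Delta^+\}$. This is a convex cone of dimension $\ell+1$. Normalize Lebesgue measure on its linear span so that $d\lambda=t^\ell\,dt\,d\nu(q)/\ell!$ on $\mathcal K$. Since
$$\mathrm{Poi}_{tq}(h)=\frac{e^{-t}t^{|h|}}{|h|!}\,\mathrm{Mult}_q(h),$$
integration in $t$ gives $F(h)=\int_{\mathcal K}\mathrm{Poi}_\lambda(h)\,d\lambda$.

For $q\in\Delta^+$ and $s\ge0$, we have $\mathcal K+sq\subseteq\mathcal K$. Hence
$$\int_{\mathcal K}\mathrm{Poi}_{\lambda+sq}(h)\,d\lambda\le F(h),$$
with equality at $s=0$. Differentiate at $s=0$, using $\partial_{\lambda_y}\mathrm{Poi}_\lambda(h)=\mathrm{Poi}_\lambda(h-\mathbf e_y)-\mathrm{Poi}_\lambda(h)$. The result is
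$$\sum_yq_yF(h-\mathbf e_y)\le F(h).$$
If $h$ has a negative entry, both sides vanish. Thus $F(h-N_t)$ is a supermartingale. $\square$

*Proof of Lemma 5.* The case $n=0$ is trivial, so let $n\ge1$ and $|h|=n$. Put $q=\frac1n\sum_tW_{x_t}$ and $\hat h=h/n$. Define tilted laws
$$\tilde W_t(y)=\frac{W(y|x_t)\,\hat h_y}{c_t\,q_y},\qquad c_t=\sum_y\frac{W(y|x_t)\,\hat h_y}{q_y}.$$
The numbers $c_t$ have average one, so their product is at most one. Consequently,

$$\mathbb P[N=h]\le\tilde{\mathbb P}[N=h]\ \frac{\mathrm{Mult}_q(h)}{\mathrm{Mult}_{\hat h}(h)}.\tag{19}$$

Since $c_t\le1/w$, we have $\tilde W_t\ge w^2\hat h$. Under $\tilde{\mathbb P}$, each output can therefore be generated by drawing from $\hat h$ with probability $w^2$, and from a residual law otherwise. Except with exponentially small probability, the number $j$ of draws from $\hat h$ is at least $w^2n/2$.

Condition on the positions of these draws and on the remaining outputs. For such $j$ and any histogram $h'$ of size $j$, Stirling's formula gives
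$$\mathrm{Mult}_{\hat h}(h')=\frac{\mathrm{Poi}_{j\hat h}(h')}{e^{-j}j^j/j!}=O\Big(\sqrt n\prod_y(1+h_y)^{-1/2}\Big).$$
It also gives $\mathrm{Mult}_{\hat h}(h)\asymp\sqrt n\prod_y(1+h_y)^{-1/2}$, which dominates the exponentially small term. By (19), $\mathbb P[N=h]=O(\mathrm{Mult}_q(h))$.

Now let $v$ be parallel to $\Delta^+$, with Euclidean length at most $w/(2\sqrt n)$. Then $q\pm v\in\Delta^+$, and
$$\mathrm{Mult}_{q+v}(h)\,\mathrm{Mult}_{q-v}(h)=\mathrm{Mult}_q(h)^2\prod_y\Big(1-\frac{v_y^2}{q_y^2}\Big)^{h_y}\ge\frac34\,\mathrm{Mult}_q(h)^2 .$$
Apply the arithmetic–geometric mean inequality and integrate over this ball of vectors $v$. We find that $\int\mathrm{Mult}_{q'}(h)\,d\nu(q')$ is at least a constant times $n^{-\ell/2}\mathrm{Mult}_q(h)$. Thus $\mathrm{Mult}_q(h)=O(n^{-\ell/2}F(h))$. $\square$

## Appendix E: Proof of Lemma 6

(a) For a finitely supported $V:\mathbb Z\to[0,1]$, define
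$$(TV)(j)=(1-\delta)\max\{V(j),V(j+1)\}+\delta\min\{V(j),V(j+1)\}.$$
By dynamic programming, the largest possible value of $\mathbb P[K\in\mathcal D]$ is $(T^n1_{\mathcal D})(0)$.

We use an exponentially weighted rearrangement, in the spirit of symmetrization for parabolic equations with drift [17]. Let $V_{(1)}\ge V_{(2)}\ge\cdots$ be the values of $V$, and put
$$\Theta(V)=\sum_{i\ge1}(1-\rho)\rho^{i-1}V_{(i)}.$$
This is a supremum of linear functionals, so it is convex. Moreover,
$$\Theta(1_{\mathcal A})=1-\rho^{|\mathcal A|},\qquad\Theta(V)=\int_0^1\Theta(1_{\{V>s\}})\,ds,\qquad TV=\int_0^1T1_{\{V>s\}}\,ds .$$

Suppose that $\mathcal A$ has $a$ points forming $c\ge1$ maximal intervals. Then $T1_{\mathcal A}$ has $a-c$ entries equal to $1$ and $2c$ entries equal to $1-\delta$, and its other entries vanish. Hence
$$\Theta(T1_{\mathcal A})=1-\rho^a\big(\delta\rho^{-c}+(1-\delta)\rho^c\big)\le1-\rho^a .$$
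The inequality holds because the bracket is convex in $c$ and equals one at $c=0$ and $c=1$. By convexity of $\Theta$ and the two integral formulas, $\Theta(TV)\le\Theta(V)$ for every $V$. Thus $V_t=T^t1_{\mathcal D}$ satisfies $\Theta(V_t)\le1-\rho^{|\mathcal D|}$ for all $t$.

The maxima $\bar V_t=\max_jV_t(j)$ are nonincreasing. Fix an integer $1\le s\le n$. Some $t\le n-s$ has $\bar V_t-\bar V_{t+s}\le1/\lfloor n/s\rfloor$. The number $\bar V_{t+s}$ is an average of $s+1$ consecutive values of $V_t$, with every weight at least $\delta^s$. Each of these values is therefore at least $\bar V_t-\delta^{-s}/\lfloor n/s\rfloor$. It follows that
$$\bar V_n\le\bar V_t\le\Theta(V_t)+\rho^{s+1}+\frac{\delta^{-s}}{\lfloor n/s\rfloor}.$$
Let $n\to\infty$ and then $s\to\infty$. The error terms do not depend on $\mathcal D$.

(b) Let $c$ be the midpoint of $\mathcal D$, and let $K_t$ count the ones received by time $t$. Put $U_t=2(c-K_t)-(n-t)$. A received one lowers this integer by one, and a received zero raises it by one. Send a one if $U_t>0$, and a zero otherwise.

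Then $|U_t|$ is a Markov chain. It moves from $0$ to $1$, and from any other state it moves down with probability $1-\delta$ and up with probability $\delta$. Since $|U_0|\le(1-2\delta)n-2n^{2/3}$, Hoeffding's inequality shows that the chain reaches zero before time $n-n^{2/3}$ with probability $1-o(1)$, uniformly in $\mathcal D$.

The chain is positive recurrent with period two. Its invariant weights are $\pi_0=1$ and $\pi_j=\rho^{j-1}/(1-\delta)$ for $j\ge1$. Each parity class has total weight $1/(1-\rho)$.

Finally, $U_n=2(c-K)$ has the parity of $a-1$, and $K\notin\mathcal D$ exactly when $|U_n|\ge a+1$. The strong Markov property at the first visit to zero and the convergence theorem for periodic chains give
$$\mathbb P[K\notin\mathcal D]=(1-\rho)\sum_{i\ge0}\pi_{a+1+2i}+o(1)=\rho^a+o(1).\qquad\square$$

## References

[1] A. Makur, "Coding theorems for noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

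[2] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 7, 2023.

[3] L. Feng, X. Li, G. Lv, and Y. Jin, "New channel coding lower bounds for noisy permutation channels," arXiv:2412.06497, 2024.

[4] L. Feng, G. Lv, X. Li, and Y. Jin, "Volume-refined achievability and converse approximations for noisy permutation channels," arXiv:2605.25699, 2026.

[5] P.-H. Lin, M. A. Mross, J.-S. Wu, and E. A. Jorswieck, "Capacity region of 2-user discrete memoryless permutation multiple-access channels," arXiv:2612.38916, 2026.

[6] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

[7] A. Sarkar and B. K. Dey, "Identification over permutation channels," arXiv:2405.09309, 2024.

[8] J. Chen and Y. Sakai, "The asymptotic capacity of the grabbag channel with and without feedback," arXiv:2611.24700, 2026.

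[9] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, no. 2, 1973.

[10] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," *Electron. Commun. Probab.*, vol. 19, 2014.

[11] A. Jiang and J. Bruck, "On the capacity of flash memories," in *Proc. Int. Symp. Inf. Theory Appl.*, 2008.

[12] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[14] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, vol. 102, 020504, 2009.

[15] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

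[16] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[17] A. Alvino, G. Trombetti, and P.-L. Lions, "Comparison results for elliptic and parabolic equations via Schwarz symmetrization," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, no. 2, 1990.
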